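\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Limits of Gaussian Replacement for Polynomial Noise\\ in Recurrent Neuronal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian equivalent method of Chipman and Doiron replaces powers of Ornstein--Uhlenbeck noise by Gaussian processes with the same means and covariances. We determine how far any Gaussian replacement obeying mild second-moment bounds can improve on it. We consider recurrent networks started at a fixed point of the averaged dynamics, with polynomial transfer functions of degree at most $M$ and unit output variance. We examine the distribution of a firing rate after $T\ge M^{12}$ noise correlation times, as $M\to\infty$. The method is accurate for all such transfer functions if and only if $(\log T-2M)/M^{1/3}\to\infty$. In the critical window, its worst-case error is given exactly by the top eigenvalue of the Airy kernel. Discarding unsampled noise values before matching covariances extends the range to $\log T\ge 2M-o(\sqrt M)$, and no replacement in the class extends it further. When $(2M-\log T)/\sqrt M\to\infty$, we construct transfer functions whose firing rates are asymptotically singular to the output of every such replacement.
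\end{abstract}

\section{Introduction}

A neuronal population does two things to a noisy input: it passes the input through a nonlinearity, and it averages the result over time. The first makes Gaussian noise non-Gaussian, and the second makes it Gaussian again. Any mean field theory that treats the transformed noise as Gaussian depends on the averaging being strong enough.

Chipman and Doiron \cite{CD} build such a theory. Their Gaussian equivalent method (GEM) expands the transfer function in powers of an Ornstein--Uhlenbeck (OU) input, and substitutes for each power a Gaussian process with the same mean and correlations. They ask how good the substitution is at high degree. Their analytic lower bound on the information lost is zero, and their numerics suggest that the approximation improves as the degree grows. This leaves two questions. How much averaging does the GEM need at a given degree? And, since a Gaussian substitute is free to have some other covariance, how much better could a different choice do?

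For a fixed nonlinearity, convergence to a Gaussian is classical \cite{BM,Bh}. It has been refined to quantitative and optimal rates \cite{NPP,BBNP}, rough path limits \cite{AKP}, and Edgeworth corrections for slow-fast systems \cite{WG}. These results do not locate the breakdown when the degree grows with the averaging time. For sums of growing powers or exponentials of independent variables, the transition from Gaussian to stable limits is known, as is a loss of variance at the critical point \cite{BKL,BBM,Ja}. Those works follow one prescribed family of nonlinearities. Our questions require a supremum over nonlinearities and an infimum over approximations.

We answer both for polynomial transfer functions of degree at most $M\to\infty$ and unit output variance, in networks started at a fixed point and observed after $T\ge M^{12}$ correlation times. That $\log T\approx2M$ is the relevant scale can be guessed from hypercontractivity \cite{Ne}. The answers lie on two finer scales. The GEM fails across a window of width $M^{1/3}$, with an error profile that we compute (Theorem~\ref{thm:gem}). A truncated version survives while $2M-\log T=o(\sqrt M)$. Past this point there are transfer functions on which every Gaussian replacement fails, even one tailored to them, provided only that it satisfies the moment bounds \eqref{eq:adm} (Theorem~\ref{thm:best}).

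Normalizing by a truncated variance is an old idea of L\'evy and Feller \cite[Ch.~XVII]{Fe}. Our main tool for deciding when it works is a bound on how fast the truncated norm of an arbitrary polynomial can grow. We derive it by a maximum principle from the nonlinear recurrence for truncated Hermite polynomials. The recurrence itself is known \cite{DM}; see \cite{CCG} for the complementary weight.

Section 2 defines the network and its replacements. Section 3 reduces the problem to one about polynomials and finds the error of the GEM. Section 4 treats the best possible replacement. Section 5 returns to the pure powers considered in \cite{CD}. Section 6 discusses the scope of the results. The proofs are in the appendices.

\section{The Network and Its Gaussian Replacements}

We consider $d$ populations, with $d=2$ giving the E/I network of \cite{CD}:
\begin{equation}\label{eq:net}
\begin{aligned}
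\tau_\alpha\dot r_\alpha&=-r_\alpha+\phi_\alpha\big((Wr)_\alpha+\mu_\alpha+\sigma_\alpha\eta_\alpha\big),\\
d\eta_\alpha&=-T\eta_\alpha\,dt+\sqrt{2T}\,dB_\alpha,\qquad d[B_\alpha,B_\beta]=\rho_{\alpha\beta}\,dt .
\end{aligned}
\end{equation}
Time is measured in units of the observation time, so the correlation time is $\tau_N=1/T$. The noise is stationary with unit variance. We fix $d$, an arbitrary real matrix $W$, the constants $\tau_\alpha,\sigma_\alpha>0$, and a positive definite correlation matrix $\rho$. Constants $c,C>0$ depend only on these, and on any subscripts.

We write $\av\cdot$ for expectation and $\|Z\|_p=\av{|Z|^p}^{1/p}$. The standard normal density and distribution function are $w$ and $\Phi$, and $\|f\|^2=\int f^2w$. The Kolmogorov and total variation distances between laws are $d_K$ and $d_{TV}$; both take values in $[0,1]$.

The network starts at a fixed point $r^*$ of the noise-averaged equation. This means that
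\[
f_\alpha(x)=\phi_\alpha\big((Wr^*)_\alpha+\mu_\alpha+\sigma_\alpha x\big)-r^*_\alpha
\]
has mean zero under $w$. We assume that $f_\alpha$ belongs to $\mathcal P_M$, the set of mean-zero polynomials of degree at most $M$ with $\|f\|=1$. Every $f\in\mathcal P_M^d$ arises from some choice of transfer functions. With $u=r-r^*$ and $J=\diag(\sigma)^{-1}W$, Eq.~\eqref{eq:net} is exactly
\begin{equation}\label{eq:exp}
\tau_\alpha\dot u_\alpha=-u_\alpha+\sum_{k=0}^M\frac{(Ju)_\alpha^k}{k!}\,\zeta_{\alpha k}(t),\qquad u(0)=0,
\end{equation}
where the noise species are $\zeta_{\alpha k}=f_\alpha^{(k)}(\eta_\alpha)$. The quantity to be predicted is the rescaled rate of the first population,
\[
R=\sqrt T\,u_1(1).
\]
We set $R=0$ if the solution explodes by time $1$. Throughout, \emph{limits are taken along sequences with $M\to\infty$ and $T\ge M^{12}$}, and $f$ may vary along the sequence.

Put $\Lambda=T^{1/24}$. We call a family of measurable processes $\zeta_{\alpha k}$ \emph{admissible} if, for $0\le s<t\le1$,
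\begin{equation}\label{eq:adm}
\|\zeta_{\alpha k}(t)\|_2\le\Lambda^{k+1}\quad(0\le k\le M),\qquad
\Big\|\int_s^t(\zeta_{\alpha k}-m_{\alpha k})\Big\|_2\le\Lambda^{k+1}\sqrt{\frac{t-s}{T}}\quad(k=0,1),
\end{equation}
where $m_{\alpha0}=0$ and the $m_{\alpha1}$ are constants in $[-1,1]$. The true species are admissible with $m_{\alpha1}=\int f_\alpha'w=\int xf_\alpha w$. Indeed, $\|f_\alpha^{(k)}\|\le M^{k/2}\le\Lambda^k$, and their autocorrelations are at most $e^{-T|t-s|}$. They satisfy \eqref{eq:adm} with a factor of order $\Lambda$ to spare.

A \emph{Gaussian replacement} is any admissible, jointly Gaussian family $\tilde\zeta_{\alpha k}$. Its prediction $\tilde R$ is obtained by solving \eqref{eq:exp} with $\tilde\zeta$ in place of $\zeta$. It may depend on $f$ and $T$ in any way, and it need not be stationary or Markov. The GEM is the replacement that preserves all means and all two-time covariances of the species. This is the same as matching the powers of $\eta$, since the species are linear combinations of those powers.

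\section{Polynomial Transfer Functions}

\subsection{Linear Response}
Recurrence affects the true network and its replacements in the same way, through a linear filter. Let
\[
A=\diag(\tau)^{-1}\big(-I+\diag(m_{\alpha1})J\big),\qquad
q_\alpha(t)=\frac{(e^{A(1-t)})_{1\alpha}}{\tau_\alpha},\qquad Q_\alpha=\int_0^1q_\alpha^2 .
\]

\begin{lemma}\label{lem:lin}
Uniformly over admissible families, the probability of explosion by time $1$ tends to zero, and
\begin{equation}\label{eq:X}
R=X+O_P(T^{-1/8}),\qquad X=\sqrt T\sum_\alpha\int_0^1q_\alpha(t)\,\zeta_{\alpha0}(t)\,dt .
\end{equation}
Moreover $Q_1\ge c$ and $\sup_t q_\alpha(t)^2\le CQ_\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:lin}. For a Gaussian replacement we write $\tilde X$ for the linear term, which is a normal random variable.

\subsection{The Sampled Variance}
For $f\in L^2(w)$ of mean zero, define
\[
h(x)=(\HH f)(x)=\frac1{w(x)}\int_x^\infty fw,\qquad\text{so that}\quad f=xh-h'.
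\]
In the orthonormal Hermite basis, $\HH e_k=k^{-1/2}e_{k-1}$. Hence $\HH$ is a bijection from mean-zero polynomials of degree at most $M$ to polynomials of degree less than $M$, and
\begin{equation}\label{eq:hnorm}
M^{-1}\le\|h\|^2\le1\qquad(f\in\mathcal P_M).
\end{equation}
For a vector of functions $g=(g_\alpha)$, put
\begin{equation}\label{eq:S}
S(g)^2=2\sum_{\alpha,\beta}\rho_{\alpha\beta}\av{g_\alpha(\eta_\alpha)g_\beta(\eta_\beta)}\int_0^1q_\alpha q_\beta .
\end{equation}
Since $\rho$ is positive definite, $S(g)^2$ lies between two positive multiples of $\sum_\alpha Q_\alpha\|g_\alpha\|^2$. We will see that the GEM predicts the standard deviation $S(h)$, where $h_\alpha=\HH f_\alpha$.

A single trial, however, explores noise values only up to about the level $a>1$ defined by
\begin{equation}\label{eq:a}
Ta\,w(a)=1,\qquad\text{that is,}\qquad a^2/2=\log T+\log a-\tfrac12\log2\pi .
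\end{equation}
The maximum fluctuates on the scale $1/a$, so we write $a_y=a+y/a$. We also set
\[
h|_\ell=h\one_{[-\ell,\ell]},\qquad V(\ell)=\int_{-\ell}^{\ell}h^2w,
\]
with $V_\alpha$ defined in the same way from $h_\alpha$.

\begin{proposition}\label{prop:clt}
Let $f\in\mathcal P_M^d$. Suppose that $V_1(a)\ge T^{-1/5}$, and that $V_\alpha(a_y)/V_\alpha(a)\to1$ for every $\alpha$ and every fixed $y\in\mathbb R$. Then $R/S(h|_a)\Rightarrow\NN(0,1)$.
\end{proposition}

The proof is in Appendix~\ref{app:clt}. The proposition separates two kinds of failure. If part of the mass of $h^2w$ lies beyond $\pm a$, the rate can still be Gaussian, but the GEM assigns it too much variance. If part of the sampled mass lies within $O(1/a)$ of $\pm a$, a few excursions of the noise may dominate, and the rate need not be Gaussian. The next lemma, proved in Appendix~\ref{app:poly}, shows that the second failure requires a higher degree than the first.

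\begin{lemma}\label{lem:growth}
For every nonzero polynomial $h$ of degree less than $M$ and every $\ell\ge2$,
\begin{equation}\label{eq:growth}
\frac{V'(\ell)}{\ell\,V(\ell)}\le\frac{3}{\ell^{2/3}}+\frac{(M+1-\ell^2/4)_+^2}{\ell^2}.
\end{equation}
If also $M\le\ell^2/4+K\ell$, then $\|h\|^2\le\exp(C_K\ell^{4/3})\,V(\ell)$.
\end{lemma}

\subsection{Accuracy of the Gaussian Equivalent Method}
Let $\lambda(s)$ be the largest eigenvalue of the operator on $L^2(s,\infty)$ with the Airy kernel
\[
\frac{\operatorname{Ai}(x)\operatorname{Ai}'(y)-\operatorname{Ai}'(x)\operatorname{Ai}(y)}{x-y}.
\]
The function $\lambda$ is continuous, takes values in $(0,1)$, and decreases from $1$ at $-\infty$ to $\lambda(\infty)=0$ \cite{TW}. Let $E_{\rm GEM}=\sup_{f\in\mathcal P_M^d}d_K(R,\tilde R)$, where $\tilde R$ is the GEM prediction.

\begin{theorem}\label{thm:gem}
If $(\log T-2M)/(2M^{1/3})\to s\in(-\infty,\infty]$, then
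\[
E_{\rm GEM}\longrightarrow\sup_x\Big|\Phi\Big(\frac{x}{\sqrt{1-\lambda(s)}}\Big)-\Phi(x)\Big| .
\]
In general, $E_{\rm GEM}\to0$ if and only if $(\log T-2M)/M^{1/3}\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The number $\lambda(s)$ is the largest fraction of the predicted variance that can be missing from a typical trial. The profile runs from $0$ to $1/2$. It does not depend on the connectivity, the time constants, the noise correlations or the number of populations.

\section{The Best Gaussian Replacement}

The error in Theorem~\ref{thm:gem} comes from noise values that the network almost never receives, and it can be removed. Put
\[
f^\ell=f\one_{[-\ell,\ell]}-\int_{-\ell}^\ell fw .
\]
The \emph{truncated GEM} changes $\zeta_{\alpha0}$ to $f_\alpha^a(\eta_\alpha)$, with $a$ as in \eqref{eq:a}, leaves the other species alone, and then matches all means and covariances. It is admissible because $\|f_\alpha^a\|\le1$. We compare it with the best that any replacement can achieve,
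\[
E_*=\sup_{f\in\mathcal P_M^d}\ \inf_{\tilde\zeta}\ d_K(R,\tilde R),
\]
where the infimum is over all Gaussian replacements.

\begin{theorem}\label{thm:best}
Let $M\to\infty$ with $T\ge M^{12}$, and put $\chi=(2M-\log T)/\sqrt M$.
\begin{enumerate}
\item[(i)] If $\limsup\chi\le0$, the truncated GEM satisfies $\sup_{f\in\mathcal P_M^d}d_K(R,\tilde R)\to0$.
\item[(ii)] If $\liminf\chi>0$, then $\liminf E_*>0$.
\item[(iii)] If $\chi\to\infty$, then $\sup_{f\in\mathcal P_M^d}\inf_{\tilde\zeta}d_{TV}(R,\tilde R)\to1$.
\end{enumerate}
Thus $E_*\to0$ if and only if $\limsup\chi\le0$. Parts (ii) and (iii) also hold when $\tilde R$ ranges over all normal random variables.
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}. For example, at $\log T=2M-M^{0.4}$ the worst-case error of the GEM is at least $1/2-o(1)$, while that of the truncated GEM tends to zero. At $\log T=2M-M^{0.6}$, no Gaussian replacement succeeds. Since $D_{KL}\ge-\log(2(1-d_{TV}))$ \cite[Lemma 2.6]{Ts}, in case (iii) the smallest attainable Kullback--Leibler divergence, in either direction, tends to infinity in the worst case.

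The examples are explicit. Let $p_0,p_1,\dots$ be the orthonormal polynomials for the weight $w$ on $[-\ell,\ell]$, with positive leading coefficients. Given $\kappa>0$, let $n$ be the largest odd integer not exceeding $\ell^2/4+\kappa\ell$, and set
\begin{equation}\label{eq:kernel}
h(x)=\sum_{j\le n,\ j\text{ odd}}p_j(\ell)\,p_j(x).
\end{equation}
We take $\ell$ close to $a$, and let every $f_\alpha$ be the normalization of $xh-h'$. The degree exceeds $a^2/4$ by about $\kappa a$. This excess is enough to place a positive fraction of the sampled variance on the few largest excursions of the noise.

\section{Pure Powers}

The case examined in \cite{CD} is $\eta^M$. It is easier than the worst case, but it still needs exponentially long averaging. The following is a network analogue of the variance loss known for independent sums \cite{BKL,BBM}.

\begin{corollary}\label{cor:pow}
Let each $f_\alpha$ be $x^M$, centered and normalized, and let $\tilde R$ be the GEM prediction. If $(\log T-M)/\sqrt M\to s\in[-\infty,\infty]$, then
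\[
\tilde R/S(h)\Rightarrow\NN(0,1),\qquad R/S(h)\Rightarrow\NN(0,\Phi(s)),
\]
where the second argument is the variance. This holds for even and odd $M$ alike.
\end{corollary}

The proof is in Appendix~\ref{app:upper}. The unfiltered quantity estimated from histograms in \cite[Section 6]{CD} can also be computed. By a change of variables, the differential entropy of $\eta^M$ is $M\av{\log|\eta|}+O(\log M)$, where $\av{\log|\eta|}\approx-0.635$. The logarithm of its variance is $M\log M+O(M)$. Its divergence from the closest normal law is therefore $\frac12M\log M+O(M)$. The exact ratio of divergence to entropy grows like $\log M$ in absolute value, so high powers do not become easier to approximate.

\section{Limits of the Analysis}

\subsection{Distributions and Moments}
Our theorems concern the distribution of a rate. The GEM reproduces the ensemble variance of the linear response $X$ exactly, even when that variance is carried by very rare trials. We study the replacement step on its own, before the white-noise limit and lognormal closure of \cite{CD}, and make no claim about those steps.

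\subsection{Degree and Amplitude}
The results are asymptotic in the degree, and do not contradict the simulations at degrees two and three in \cite{CD}. In our normalization the drive has order-one fluctuations, while the rate fluctuations are small. When $W=0$ the amplitude scales out and the normalization is immaterial. For recurrent networks we do not treat order-one transients.

\subsection{Shape of the Examples}
The polynomials \eqref{eq:kernel} oscillate. They limit what can be guaranteed for general polynomial nonlinearities, but they are not models of a physiological transfer function. We have not determined the threshold for monotone transfer functions, or the limiting value of $E_*$ at fixed $\chi>0$.

\section{Conclusion}

In the setting of Section 2, covariance matching reproduces the rate distribution for every polynomial exactly when the degree is below $\frac12\log T$ by much more than $(\log T)^{1/3}$. Matching only the sampled part of the covariance raises the permitted degree to $\frac12\log T+o(\sqrt{\log T})$. This is the full improvement available to admissible Gaussian replacements. At higher degree, individual excursions of the noise can show in the firing rate, and no admissible choice of Gaussian statistics reproduces them.

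\appendix

\section{Linearizing the Network}\label{app:lin}

We prove Lemma~\ref{lem:lin}. Write $\tau=\diag(\tau_\alpha)$, $z=\sqrt Tu$ and $\hat\zeta_\alpha=\zeta_{\alpha1}-m_{\alpha1}$. With products of vectors taken componentwise,
\begin{equation}\label{eq:z}
z(t)=N(t)+\int_0^tAz+\tau^{-1}\int_0^t\big[(Jz)\hat\zeta+\varrho\big],
\end{equation}
where
\[
N_\alpha(t)=\frac{\sqrt T}{\tau_\alpha}\int_0^t\zeta_{\alpha0},\qquad
\varrho_\alpha=\sum_{k\ge2}T^{(1-k)/2}\frac{(Jz)_\alpha^k}{k!}\zeta_{\alpha k}.
\]
Let $P(t)=\int_0^t\hat\zeta$. We bound the square of a maximum by the sum of squares. By \eqref{eq:adm}, the largest increment of $N$ over dyadic intervals of a given length then has $L^2$ norm at most $C\Lambda$. At the first length below $1/T$, the same holds for the largest oscillation within an interval, by the first bound in \eqref{eq:adm}. Summing over $O(\log T)$ lengths, and treating $P$ in the same way, gives
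\[
\sup|N|=O_P(\Lambda^2),\qquad\sup|P|=O_P(\Lambda^3T^{-1/2}).
\]

Let $\theta$ be the first time at which $|z|=\Lambda^3$, or $1$ if that is earlier. Then
\[
\Big\langle\int_0^\theta|\varrho|\Big\rangle\le C\Lambda\sqrt T\sum_{k\ge2}\frac{(C\Lambda^4T^{-1/2})^k}{k!}\le C\Lambda^9T^{-1/2}=CT^{-1/8}.
\]
For the other error term, write $z=N+v$. By \eqref{eq:z}, $\int_0^\theta|\dot v|=O_P(\Lambda^5)$. Integrating by parts against $P$ gives
\[
\sup_{t\le\theta}\Big|\int_0^t(Jv)\hat\zeta\Big|=O_P(\Lambda^8T^{-1/2}).
\]
To bound $\int_0^t(JN)\hat\zeta$, divide $[0,1]$ into $\lceil\sqrt T\rceil$ equal blocks and freeze $N$ at the left end of each. By Cauchy--Schwarz and \eqref{eq:adm}, the total error from freezing has mean at most $C\Lambda^3T^{-1/4}$. The sum of the absolute contributions of the complete blocks obeys the same bound. The incomplete block contributes at most $C\sup|N|\sup|P|$.

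The last term of \eqref{eq:z} is therefore $O_P(T^{-1/8})$, uniformly for $t\le\theta$. Let $Z$ solve $Z=N+\int AZ$. Gronwall's inequality gives $\sup_{t\le\theta}|z-Z|=O_P(T^{-1/8})$ and $\sup|Z|=O_P(\Lambda^2)$. Hence $\PP(\theta=1)\to1$. Since $Z_1(1)=X$, this proves \eqref{eq:X}.

Finally, $A$ ranges over a compact set and $q_1(1)=1/\tau_1$, so $Q_1\ge c$. By Cayley--Hamilton, each $q_\alpha$ solves a linear equation of order $d$ whose coefficients range over a compact set. On initial data of unit length, $\sup q^2/\int q^2$ is finite and continuous in the data and the coefficients, so it is bounded. \qed

\section{Polynomials on a Truncated Line}\label{app:poly}

Fix $\ell\ge2$, and put $b=\ell^2/4$ and $\omega=(2b)^{1/3}\ge1$. Integrals involving the $p_n$ are over $[-\ell,\ell]$. Each $p_n$ has the parity of $n$, satisfies $p_n(\ell)>0$, and obeys
\[
xp_n=\sqrt{\beta_{n+1}}\,p_{n+1}+\sqrt{\beta_n}\,p_{n-1},\qquad\beta_0=0,\quad0<\beta_n\le\ell^2\ \ (n\ge1).
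\]
Let $\gamma_n=n-\beta_n$. Integrating $(xp_n^2w)'$ and $(p_np_{n-1}w)'$ gives
\begin{equation}\label{eq:freud}
2\ell w(\ell)p_n(\ell)^2=\gamma_n+\gamma_{n+1},\qquad
2w(\ell)p_n(\ell)p_{n-1}(\ell)=\gamma_n/\sqrt{\beta_n}.
\end{equation}
So $\gamma_0=0$ and $\gamma_n>0$ for $n\ge1$. Eliminating the boundary values,
\begin{equation}\label{eq:dp}
(n-\gamma_n)\Big(1+\frac{\gamma_{n+1}}{\gamma_n}\Big)\Big(1+\frac{\gamma_{n-1}}{\gamma_n}\Big)=4b\qquad(n\ge1).
\end{equation}

\subsection{A maximum principle}
Let $\psi(z)=\log(1+e^z)$ and $D_n=\omega\psi((n-b)/\omega)$. We claim that
\begin{equation}\label{eq:max}
\gamma_n\le D_n,\qquad\text{and hence}\qquad\beta_n\ge b-\omega e^{-(n-b)/\omega}.
\end{equation}
Put $z=(n-b)/\omega$. We have $\psi''(z)=e^z/(1+e^z)^2\le\psi(z)\psi(-z)$ and $|(\log\psi'')'|\le1$. Therefore
\[
D_{n+1}+D_{n-1}-2D_n\le e\,\omega^{-2}\psi(-z)D_n .
\]
By the inequality of arithmetic and geometric means,
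\[
\Big(1+\frac{D_{n+1}}{D_n}\Big)\Big(1+\frac{D_{n-1}}{D_n}\Big)\le4\exp\big(2\psi(-z)/\omega^2\big).
\]
Since $\psi(z)-z=\psi(-z)$ and $\omega/b=2/\omega^2$, we also have
\[
n-D_n=b-\omega\psi(-z)\le b\exp\big(-2\psi(-z)/\omega^2\big).
\]
So the left side of \eqref{eq:dp}, evaluated at $D$, is at most $4b$.

The ratio $\gamma_n/D_n$ vanishes at $n=0$ and tends to $1$ as $n\to\infty$. If it ever exceeded $1$, it would attain its maximum at some $n\ge1$. There we would have $\gamma_{n\pm1}/\gamma_n\le D_{n\pm1}/D_n$ and $0<n-\gamma_n<n-D_n$, contradicting \eqref{eq:dp}. This proves \eqref{eq:max}.

\subsection{Proof of Lemma~\ref{lem:growth}}
By Cauchy--Schwarz, $h(\pm\ell)^2\le V(\ell)\sum_{n<M}p_n(\ell)^2$. Also $V'(\ell)=(h(\ell)^2+h(-\ell)^2)w(\ell)$. Using \eqref{eq:freud}, \eqref{eq:max} and $\psi(z)\le z_++e^{-|z|}$,
\[
\frac{V'(\ell)}{V(\ell)}\le\frac2\ell\sum_{n\le M}\gamma_n
\le\frac{2\omega^2}{\ell}\int_{-\infty}^{(M+1-b)/\omega}\psi
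\le\frac{4\omega^2+(M+1-b)_+^2}{\ell}.
\]
Since $4\omega^2\le3\ell^{4/3}$, this gives \eqref{eq:growth}.

The Hermite recurrence gives $\|xh\|\le2\sqrt M\|h\|$, so for every $L>0$,
\begin{equation}\label{eq:cheb}
\|h\|^2-V(L)\le4ML^{-2}\|h\|^2 .
\end{equation}
In particular $V(3\sqrt M)\ge\frac59\|h\|^2$. If $\ell<3\sqrt M$, integrate the bound on $V'/V$ from $\ell$ to $3\sqrt M\le C_K\ell$. The first term contributes at most $C_K\ell^{4/3}$. The second is at most $C_K\ell$ and vanishes beyond $\ell+C_K$. \qed

\subsection{The extremal polynomials}
\begin{lemma}\label{lem:kernel}
Fix $\kappa>0$. For all large $\ell$, the polynomial $h$ of \eqref{eq:kernel} has the following properties.
\begin{enumerate}
\item[(a)] It has $n$ simple zeros in $(-\ell,\ell)$, and it is positive on $[\ell,\infty)$.
\item[(b)] $h(\ell)^2w(\ell)\ge\kappa^2\ell\,V(\ell)/40$.
\item[(c)] If $\kappa\ge3$ is an integer, at least $\kappa-2$ of its zeros lie in $[\ell-8/\ell,\ell]$.
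\end{enumerate}
\end{lemma}

\begin{proof}
(a) For odd polynomials $g$ of degree at most $n$, $\int hgw=g(\ell)$. Hence the odd polynomial $(\ell^2-x^2)h$ is orthogonal to $p_j$ for $j<n$, and is a combination of $p_n$ and $p_{n+2}$. By the recurrence, it agrees with a fixed multiple of $p_n$ at the zeros of $p_{n+1}$. The multiple is nonzero, because $h$ has degree $n$. Since $p_n$ alternates in sign at these points, $h$ has a zero between any two consecutive zeros of $p_{n+1}$. Its leading coefficient is positive.

(b) For a window $j_0\le j\le j_0+L$, let $v_j=\sin(\pi(j-j_0)/L)$ and $g=\sum v_jp_j$. Then
\begin{equation}\label{eq:sine}
\int g^2w=\frac L2,\qquad\int xg^2w=2\sum_j\sqrt{\beta_j}\,v_{j-1}v_j,\qquad\sum_jv_{j-1}v_j=\frac L2\cos\frac\pi L .
\end{equation}
Take $L=\lfloor\kappa\ell/2\rfloor$ and $j_0=n-L$. In this window,
\[
2\sqrt{\beta_j}\ge2\beta_j/\sqrt j\ge\ell+\kappa-o(1)-4\gamma_j/\ell .
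\]
The inequality $\int xg^2w\le\ell L/2$ therefore forces $\sum_{j\le n}\gamma_j\ge(\kappa^2/16-o(1))\ell^2$. Now $V(\ell)=h(\ell)$, and \eqref{eq:freud} gives $2\ell w(\ell)h(\ell)=\sum_{j\le n+1}\gamma_j$. This proves (b).

(c) Take $L=\lfloor\ell\rfloor$ and the windows starting at $j_0=n-iL$, for $1\le i\le\kappa-1$. On them $j\ge b+\ell-2$, so $\beta_j\ge b-1$ by \eqref{eq:max}. The nonzero coefficients of different windows are at distance at least two. The corresponding polynomials are thus orthogonal for both $w$ and $xw$. By \eqref{eq:sine}, each has Rayleigh quotient at least
\[
2\sqrt{b-1}\cos(\pi/L)\ge\ell-8/\ell .
\]
The zeros of $p_{n+1}$ are the eigenvalues of multiplication by $x$, compressed to degree at most $n$. By the min-max principle, at least $\kappa-1$ of them lie in $[\ell-8/\ell,\ell]$. The interlacing in (a) completes the proof.
\end{proof}

\section{Derivation of the Gaussian Limit}\label{app:clt}

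\subsection{Preliminary estimates}
We use two published facts. The first is the extreme value law for the OU process \cite[Section 12.3]{LLR}: for fixed $y\in\mathbb R$ and $t>0$,
\begin{equation}\label{eq:gumbel}
\PP\Big(\max_{[0,t]}\eta_\alpha\le a_y\Big)\to\exp(-te^{-y}).
\end{equation}
The second is Gaussian hypercontractivity \cite{Ne}. If $\xi,\xi'$ are standard jointly normal with correlation at most $\bar\rho$ in absolute value, then $\av{F(\xi)G(\xi')}\le\|F(\xi)\|_{1+\bar\rho}\|G(\xi')\|_{1+\bar\rho}$. Let $\bar\rho=\max_{\alpha\ne\beta}|\rho_{\alpha\beta}|<1$ and $p=2/(1+\bar\rho)>1$. Applying the inequality to $|g_\alpha|^p$ and $|g_\beta|^p$ gives
\begin{equation}\label{eq:hyp}
\|g_\alpha(\eta_\alpha)g_\beta(\eta_\beta)\|_p\le\|g_\alpha\|\,\|g_\beta\|\qquad(\alpha\ne\beta).
\end{equation}
In particular, events of vanishing probability contribute $o(S(g)^2)$ to the off-diagonal terms of \eqref{eq:S}.

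If $f=\sum_{k\ge1}c_ke_k$, the autocovariance of $f(\eta_\alpha)$ is $\sum c_k^2e^{-kT|t|}$. Young's convolution inequality then gives, for deterministic $q$,
\begin{equation}\label{eq:var}
\Big\|\int_0^1q\,f(\eta_\alpha)\Big\|_2^2\le\frac2T\|\HH f\|^2\int_0^1q^2 .
\end{equation}

Next we use the usual martingale decomposition \cite{Bh}. With $G=\sum c_ke_k/k$ and $h=G'$, It\^o's formula reads
\[
\sqrt Tf(\eta_\alpha)\,dt=\sqrt2\,h(\eta_\alpha)\,dB_\alpha-T^{-1/2}dG(\eta_\alpha).
\]
Let $\mathcal I(g)=\sqrt2\sum_\alpha\int_0^1q_\alpha g_\alpha(\eta_\alpha)\,dB_\alpha$, so that $\|\mathcal I(g)\|_2=S(g)$. Integrating by parts and using $\|G\|\le\|f\|$,
\begin{equation}\label{eq:mart}
\Big\|\sqrt T\sum_\alpha\int_0^1q_\alpha f_\alpha(\eta_\alpha)-\mathcal I(\HH f)\Big\|_2\le CT^{-1/2}\max_\alpha\|f_\alpha\| .
\end{equation}
By density, this holds for all mean-zero $f_\alpha\in L^2(w)$.

Finally, let $\nu$ be a signed measure on $[-\ell,\ell]$, $\ell\ge2$, with total variation $|\nu|$. Put
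\[
h_\nu(x)=\frac{\nu((x,\infty))-\nu(\mathbb R)(1-\Phi(x))}{w(x)} .
\]
We have $|h_\nu|\le2|\nu|/w$ inside $[-\ell,\ell]$ and $|h_\nu|\le|\nu|$ outside. Hence
\begin{equation}\label{eq:nu}
\|h_\nu\|^2\le\frac{C|\nu|^2}{\ell\,w(\ell)} .
\end{equation}
For a polynomial $f=xh-h'$, take $\nu=(hw)(-\ell)\delta_{-\ell}-(hw)(\ell)\delta_\ell$. Since $fw=-(hw)'$, we have $\int_{-\ell}^\ell fw=\nu(\mathbb R)$ and $\HH f^\ell=h|_\ell+h_\nu$ almost everywhere. Also $|\nu|^2\le2w(\ell)V'(\ell)$. Therefore
\begin{equation}\label{eq:trunc}
\Big(\int_{-\ell}^\ell fw\Big)^2\le2w(\ell)V'(\ell),\qquad\big\|\HH f^\ell-h|_\ell\big\|^2\le CV'(\ell)/\ell .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:clt}}
Write $S=S(h|_a)$. Since $S\ge cT^{-1/10}$, Lemma~\ref{lem:lin} and \eqref{eq:mart} let us replace $R$ by $\mathcal I(h)$. Let $y\to\infty$ so slowly that $V_\alpha(a_{\pm y})/V_\alpha(a)\to1$ and $Ta_{-y}w(a_{-y})\to\infty$. By \eqref{eq:gumbel}, $\mathcal I(h)=\mathcal I(h|_{a_y})$ with probability tending to one. With $g=h|_{a_{-y}}$, we have $\|\mathcal I(h|_{a_y})-\mathcal I(g)\|_2=o(S)$ and $S(g)/S\to1$.

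The quadratic variation of $\mathcal I(g)$ is
\[
2\sum_{\alpha,\beta}\rho_{\alpha\beta}\int_0^1q_\alpha q_\beta\,g_\alpha(\eta_\alpha)g_\beta(\eta_\beta),
\]
and its mean is $S(g)^2$. For a diagonal term, apply \eqref{eq:var} and \eqref{eq:nu} with $\nu=g_\alpha^2w\,dx$. Since $\int q_\alpha^4\le CQ_\alpha^2$, the variance is at most
\[
\frac{CQ_\alpha^2V_\alpha(a)^2}{Ta_{-y}w(a_{-y})}=o(S^4).
\]
For an off-diagonal term, split $U=g_\alpha(\eta_\alpha)g_\beta(\eta_\beta)/(\|g_\alpha\|\|g_\beta\|)$ at $|U|=T^{1/4}$. By \eqref{eq:hyp}, the large part tends to zero in $L^1$. The autocovariance of the bounded part is at most $T^{1/2}e^{-T|t|}$, so its time integral against a bounded weight has vanishing variance. Since $\sup|q_\alpha q_\beta|\,\|g_\alpha\|\|g_\beta\|\le CS^2$, the term differs from its mean by $o_P(S^2)$.

The quadratic variation divided by $S^2$ thus tends to $1$ in probability. Writing the martingale as a time-changed Brownian motion gives $\mathcal I(g)/S\Rightarrow\NN(0,1)$. \qed

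\section{Accuracy of the Two Methods}\label{app:upper}

To control a supremum over $f$, it suffices to treat an arbitrary sequence of $f$. For the GEM, $\tilde X$ is centered and has the same variance as $X$. By \eqref{eq:hnorm}, $S(h)\ge cT^{-1/24}$. So Lemma~\ref{lem:lin} and \eqref{eq:mart} always give
\begin{equation}\label{eq:gemlimit}
\tilde R/S(h)\Rightarrow\NN(0,1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:best}(i)}
If $\limsup\chi\le0$, then \eqref{eq:a} gives $(M+1-a_y^2/4)_+=o(a)$ for each fixed $y$. By Lemma~\ref{lem:growth}, $V_\alpha'(x)/(xV_\alpha(x))\to0$ uniformly for $x\ge a_y$. Hence $V_\alpha(a_y)/V_\alpha(a)\to1$. The same lemma gives $V_1(a)\ge T^{-o(1)}\|h_1\|^2\ge T^{-1/12-o(1)}$. Proposition~\ref{prop:clt} applies, and
\begin{equation}\label{eq:truelimit}
R/S(h|_a)\Rightarrow\NN(0,1).
\end{equation}
For the truncated GEM, \eqref{eq:mart} shows that $\tilde X$ is centered with standard deviation $S(\HH f^a)+O(T^{-1/2})$. By \eqref{eq:trunc},
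\[
S(\HH f^a-h|_a)^2\le C\sum_\alpha Q_\alpha V'_\alpha(a)/a=o\big(S(h|_a)^2\big).
\]
So $\tilde R/S(h|_a)\Rightarrow\NN(0,1)$ as well, and $d_K(R,\tilde R)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:gem}}
Let $\lambda_M$ be the maximum of $1-V(a)/\|h\|^2$ over nonzero polynomials of degree less than $M$. We first show that $\lambda_M\to\lambda(s)$. Put $\psi_k=e_k\sqrt w$ and $K_M(x,y)=\sum_{k<M}\psi_k(x)\psi_k(y)$. Then $\lambda_M$ is the norm of the projection $K_M$ compressed to $\{|x|>a\}$.

For finite $s$ we have $a=2\sqrt M+(s+o(1))M^{-1/6}$. It is known that
\[
M^{-1/6}K_M\big(2\sqrt M+xM^{-1/6},\,2\sqrt M+yM^{-1/6}\big)
\]
converges to the Airy kernel in $L^2((s_0,\infty)^2)$ for every finite $s_0$ \cite{TW,JM}. The compressions to $(a,\infty)$ and $(-\infty,-a)$ therefore each have norm tending to $\lambda(s)$. For $x>a$ and $y<-a$, the Christoffel--Darboux formula gives
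\[
|K_M(x,y)|\le\frac{\sqrt M}{2a}\big(|\psi_M(x)\psi_{M-1}(y)|+|\psi_{M-1}(x)\psi_M(y)|\big).
\]
By the Hermite recurrence, the moments of $x/\sqrt M$ under $\psi_M^2$ or $\psi_{M-1}^2$ converge to those of the arcsine law on $[-2,2]$. The masses beyond $\pm a$ thus vanish, and so does the Hilbert--Schmidt norm of the off-diagonal block. Hence $\lambda_M\to\lambda(s)$. The case $s=\infty$ follows by monotonicity in $a$.

Since $\limsup\chi\le0$, both \eqref{eq:gemlimit} and \eqref{eq:truelimit} hold, and it remains to compare the two variances. By \eqref{eq:hyp},
\begin{equation}\label{eq:lost}
S(h)^2-S(h|_a)^2=2\sum_\alpha Q_\alpha\|h_\alpha-h_\alpha|_a\|^2+o\big(S(h)^2\big).
\end{equation}
Write $h_\alpha=\sum_jh_{\alpha j}e_j$, and let $h_\alpha^+$ be the part with $j\ge\lfloor a\rfloor$. Applying \eqref{eq:cheb} to the remaining part,
\begin{equation}\label{eq:plus}
\|h_\alpha-h_\alpha|_a\|\le\sqrt{\lambda_M}\,\|h_\alpha^+\|+o(\|h_\alpha\|).
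\end{equation}
On the other hand,
\[
S(h)^2=2\sum_j\int_0^1\sum_{\alpha,\beta}\rho_{\alpha\beta}^{\,j+1}\,q_\alpha h_{\alpha j}\,q_\beta h_{\beta j}.
\]
The entrywise powers of $\rho$ are positive semidefinite and converge to the identity. Hence $S(h)^2\ge(2-o(1))\sum_\alpha Q_\alpha\|h_\alpha^+\|^2$. With \eqref{eq:lost} and \eqref{eq:plus}, this shows that every limit point of $1-S(h|_a)^2/S(h)^2$ lies in $[0,\lambda(s)]$.

For finite $s$, let every $h_\alpha$ attain $\lambda_M$. Then \eqref{eq:plus} forces $\|h_\alpha^+\|/\|h_\alpha\|\to1$. So $S(h)^2\sim2\sum_\alpha Q_\alpha\|h_\alpha\|^2$, and the limit $\lambda(s)$ is attained. The Kolmogorov distance between $\NN(0,1-\lambda)$ and $\NN(0,1)$ increases with $\lambda$, which proves the formula.

Finally, suppose that $(\log T-2M)/(2M^{1/3})\le s<\infty$ along a subsequence. Choose degrees $M'\le M$ for which this ratio tends to $s+1$. Since $\mathcal P_{M'}\subset\mathcal P_M$, the formula shows that $E_{\rm GEM}$ does not tend to zero. \qed

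\subsection{Proof of Corollary~\ref{cor:pow}}
Up to normalization, each $h_\alpha$ equals $\sum_{2j<M}t_j$, where
\[
t_j=(M-1)(M-3)\cdots(M-2j+1)\,x^{M-1-2j}.
\]
With $m=M-1-2j$, we have $\|t_{j+1}\|^2/\|t_j\|^2=m^2/((2m-1)(2m-3))$. This is at most $3/5$, except at a final step with $m=2$, where it is $4/3$.

Under the law proportional to $t_0^2w$, the variable $x^2/2$ is Gamma with shape $M-\frac12$. In $L^2$ of this law, $t_j/t_0\to2^{-j}$ for fixed $j$. Hence $\|\sum_jt_j-2t_0\|=o(\|t_0\|)$. The central limit theorem for the Gamma law now gives $V(a_y)/\|h_\alpha\|^2\to\Phi(s)$ for each fixed $y$. Also $V(\sqrt M)=o(\|h_\alpha\|^2)$, so by \eqref{eq:hyp} the off-diagonal terms of \eqref{eq:S} are negligible. Thus $S(h|_{a_y})^2/S(h)^2\to\Phi(s)$.

If $s>-\infty$, Proposition~\ref{prop:clt} gives the limit of $R/S(h)$. If $s=-\infty$, then $\mathcal I(h|_{a_y})=o_P(S(h))$. By \eqref{eq:gumbel}, this variable equals $\mathcal I(h)$ outside an event of probability at most $2de^{-y}+o(1)$. Letting $y\to\infty$ gives $R=o_P(S(h))$. The statement about $\tilde R$ is \eqref{eq:gemlimit}. \qed

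\section{The Lower Bounds}\label{app:lower}

In both proofs, $h$ is the polynomial \eqref{eq:kernel} with fixed $\kappa$ and $\ell=a+O(1/a)$. We rescale it so that $f=xh-h'$ has norm one, and take $f_\alpha=f$ for every $\alpha$. Since $f$ is even, $m_{\alpha1}=0$. Writing $\eta=\eta_1$, we have
\[
X=\sqrt T\int_0^1q_1f(\eta),\qquad q_1(t)=\tau_1^{-1}e^{-(1-t)/\tau_1}\in[c,C].
\]
Apply \eqref{eq:hnorm} and Lemma~\ref{lem:growth} with $n+1$ in place of $M$. This gives $V(\ell)\ge T^{-o(1)}$. By Lemma~\ref{lem:lin}, uniformly over Gaussian replacements,
\begin{equation}\label{eq:small}
R-X=o_P\big(\sqrt{V(\ell)}\big),\qquad\tilde R-\tilde X=o_P\big(\sqrt{V(\ell)}\big).
\end{equation}
We use nothing about $\tilde R$ except \eqref{eq:small} and the normality of $\tilde X$. The last sentence of Theorem~\ref{thm:best} therefore needs no separate proof.

Let $x_i$ be the zeros of $h$. On $[\ell,\infty)$, the function $h$ is increasing and convex, and
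\[
\vartheta(x)=\frac{h'(x)}{h(x)}=\sum_i\frac1{x-x_i}
\]
is decreasing. Put $\epsilon=1/(a^2T)$. If $\theta$ is a stopping time at which $\eta=a_y$, with $y$ fixed, then rescaling the OU equation gives, on bounded intervals of $s$,
\begin{equation}\label{eq:local}
a\big(\eta(\theta+\epsilon s)-a_y\big)\Rightarrow\sqrt2B(s)-s .
\end{equation}
The process on the left is independent of the past of $\theta$.

\subsection{Proof of Theorem~\ref{thm:best}(ii)}
Take $\ell=a$. Since $\liminf\chi>0$, we can fix $\kappa\in(0,\frac14]$ so that $n+1\le M$ eventually. Write $V=V(a)$. We show that $X/\sqrt V$ is tight and that its limit laws have at least power-law tails.

\emph{Tightness.} For $x\ge a$, \eqref{eq:growth} gives $V'(x)/(xV(x))\le\kappa^2+o(1)$. So for fixed $y>0$, eventually
\begin{equation}\label{eq:Vy}
V(a_y)\le e^{y/8}V .
\end{equation}
Outside an event of probability at most $2e^{-y}+o(1)$, $\mathcal I(h)$ equals $\mathcal I(h|_{a_y})$, whose variance is at most $Ce^{y/8}V$. With \eqref{eq:mart}, this proves tightness.

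\emph{The slope of $f$.} The zeros of $h$ are symmetric, so $\vartheta(x)\ge n/x$ for $x\ge a$. Hence $\vartheta\ge a/5$ on $[a,a_y]$ eventually, for each fixed $y$. If $\vartheta(a_y)>3a/4$ for some $y\ge1$, then $h(a_{y-1})\ge h(a)e^{3(y-1)/4}$. Lemma~\ref{lem:kernel}(b) would then give
\[
V(a_y)\ge h(a_{y-1})^2w(a_y)/a\ge c\kappa^2e^{y/2}V,
\]
which contradicts \eqref{eq:Vy} once $y$ exceeds a constant depending on $\kappa$.

So for each sufficiently large fixed $y$, eventually $a/5\le\vartheta\le3a/4$ on $[a_{y-1},a_{y+2}]$. On this interval $h''\le\vartheta^2h$ and $h\ge h(a)e^{(y-1)/5}$. By Lemma~\ref{lem:kernel}(b) and \eqref{eq:a}, $h(a)\ge c\kappa a\sqrt{TV}$. Therefore
\begin{equation}\label{eq:slope}
f'=h+xh'-h''\ge h\,\vartheta\,(x-\vartheta)\ge c\kappa a^3\sqrt{TV}\,e^{y/5}\qquad\text{on }[a_{y-1},a_{y+2}].
\end{equation}

\emph{Moving one excursion.} Let $\theta$ be the first time at which $\eta=a_y$. Let $\mathcal G$ be the event that $\theta\le\frac12$ and $|\eta-a_y|\le1/a$ on $[\theta,\theta+\epsilon]$. By \eqref{eq:gumbel} and \eqref{eq:local}, $\PP(\mathcal G)\ge ce^{-y}$ eventually. Define
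\[
\upsilon(t)=a^{-1}\sin\big(\pi(t-\theta)/\epsilon\big)\quad\text{if }\theta\le\tfrac12\text{ and }\theta\le t\le\theta+\epsilon,
\]
and $\upsilon(t)=0$ otherwise. The path $\eta+\upsilon$ solves the OU equation with $B_1$ shifted by the adapted drift $(\dot\upsilon+T\upsilon)/\sqrt{2T}$. The square of this drift has integral at most $C$. By Girsanov's theorem and Cauchy--Schwarz, every measurable set $\mathcal A$ of paths satisfies
\[
\PP(\eta+\upsilon\in\mathcal A)\le C\,\PP(\eta\in\mathcal A)^{1/2}.
\]
On $\mathcal G$, \eqref{eq:slope} gives $X(\eta+\upsilon)-X(\eta)\ge2c_0\kappa e^{y/5}\sqrt V$, with $c_0$ independent of $y$. One of the two values is thus at least $c_0\kappa e^{y/5}\sqrt V$ in absolute value. Writing $\pi_y=\PP(|X|\ge c_0\kappa e^{y/5}\sqrt V)$, we obtain
\[
\pi_y+C\sqrt{\pi_y}\ge ce^{-y},\qquad\text{and so}\qquad\pi_y\ge ce^{-2y}.
\]

Every subsequential limit of $R/\sqrt V$ therefore gives mass at least $c_\kappa x^{-10}$ to $\{|\cdot|\ge x\}$ for all large $x$. Suppose that some replacements had $d_K(R,\tilde R)\to0$ along a subsequence. By tightness and \eqref{eq:small}, such a law would be a weak limit of the normal laws of $\tilde X/\sqrt V$. It would then be normal or a point mass, which is a contradiction. \qed

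\subsection{Proof of Theorem~\ref{thm:best}(iii)}
We show that the order of magnitude of $R$ is set by the largest noise value, and is spread over many scales. A normal variable essentially occupies only one.

Let $Y=a(\max_{[0,1]}|\eta|-a)$, which is tight by \eqref{eq:gumbel}. Fix $\delta\in(0,1)$, and choose $y_0$ with $\limsup\PP(|Y|>y_0-3\delta)<\delta$. Take $\ell=a_{-y_0}$, and let $\kappa$ be a large integer to be fixed below. Since $\chi\to\infty$, we have $n+1\le M$ eventually. Put
\[
H(y)=\frac{h(a_y)}{a\sqrt T},\qquad\Theta=\frac{\kappa-2}{2y_0+9},
\]
and require $\Theta\ge3$. By Lemma~\ref{lem:kernel}(c), $\vartheta\ge\Theta a$ on $[\ell,a_{y_0}]$. Hence
\begin{equation}\label{eq:H}
H(y')\ge e^{\Theta(y'-y)}H(y)\qquad(-y_0\le y\le y'\le y_0).
\end{equation}
Since $-f=h(\vartheta-x)$ and $h$ is convex, we also have
\begin{equation}\label{eq:fsize}
a\,h(x)\le-f(x)\le h'(x)\le\frac a\delta\,h(x+\delta/a)\qquad(\ell\le x\le a_{y_0}).
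\end{equation}

Split the integral defining $X$ into $X_{\rm in}+X_{\rm out}$, according to whether $|\eta|\le\ell$. By \eqref{eq:var}, \eqref{eq:trunc} and Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:in}
\av{X_{\rm in}^2}+V(\ell)\le C\big[Tw(\ell)V'(\ell)+V(\ell)+V'(\ell)/\ell\big]\le C_{y_0}H(-y_0)^2
\end{equation}
eventually, with a constant independent of $\kappa$. Here we used $V'(\ell)=2h(\ell)^2w(\ell)$ and $T\ell w(\ell)\to e^{y_0}$.

Let $\mathcal O(y)$ be the time in $[0,1]$ that $|\eta|$ spends above $a_y$, divided by $\epsilon$. Since $f$ is even, \eqref{eq:fsize} shows that on $\{|Y|\le y_0-3\delta\}$,
\begin{equation}\label{eq:out}
c\,\mathcal O(Y-\delta)\,H(Y-\delta)\le|X_{\rm out}|\le C\delta^{-1}\mathcal O(-y_0)\,H(Y+\delta).
\end{equation}
The mean of $\mathcal O(-y_0)$ is eventually at most $3e^{y_0}$.

We claim that $\mathcal O(Y-\delta)$ is bounded away from zero in probability on the same event. Let $y$ be the largest multiple of $\delta/2$ not exceeding $Y$; it takes one of finitely many values. With probability tending to one, $|\eta|$ starts below $a_y$ and does not exceed it during $[1-\epsilon,1]$, by \eqref{eq:gumbel} and stationarity. After first reaching $a_y$, it stays above $a_{Y-\delta}$ at least until it has fallen by $\delta/(2a)$. For each of the finitely many levels, \eqref{eq:local} shows that this duration, divided by $\epsilon$, is bounded away from zero in probability. This proves the claim.

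Combining \eqref{eq:small}, \eqref{eq:in} and \eqref{eq:out}, we find $K\ge2$, independent of $\kappa$, such that eventually, with probability at least $1-3\delta$,
\[
|Y|\le y_0-3\delta,\qquad|R-X_{\rm out}|\le KH(-y_0),\qquad K^{-1}H(Y-\delta)\le|X_{\rm out}|\le KH(Y+\delta).
\]
We enlarge $K$ so that every normal variable $Z$ satisfies
\begin{equation}\label{eq:onescale}
\PP\big(2\|Z\|_2/K\le|Z|\le K\|Z\|_2/2\big)\ge1-\delta .
\end{equation}
This is possible because the normal laws of unit second moment, including the point masses at $\pm1$, form a compact family with no atom at zero. Now fix $\kappa$ so that also $e^{\Theta\delta}\ge4K^2$. By \eqref{eq:H}, on the event above,
\begin{equation}\label{eq:Rscale}
H(-y_0)\le H(Y-2\delta)\le|R|\le H(Y+2\delta).
\end{equation}

Given any Gaussian replacement, let $\tilde s=\|\tilde X\|_2$ and
\[
\mathcal A=\{x:|x|<H(-y_0)\}\cup\{x:\tilde s/K\le|x|\le K\tilde s\}.
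\]
By \eqref{eq:small} and \eqref{eq:in}, $|\tilde R-\tilde X|\le H(-y_0)/4$ with probability tending to one. In that case, either $|\tilde R|<H(-y_0)$ or $|\tilde R|$ is within a factor of two of $|\tilde X|$. So \eqref{eq:onescale} gives $\PP(\tilde R\in\mathcal A)\ge1-\delta-o(1)$.

If \eqref{eq:Rscale} holds and $R\in\mathcal A$, then $H(Y-2\delta)\le K\tilde s$ and $H(Y+2\delta)\ge\tilde s/K$. By \eqref{eq:H}, two values of $Y$ with these properties differ by at most $5\delta$. Thus $Y$ lies in a deterministic interval of length $5\delta$. The two one-sided maxima each have a Gumbel limit, with density less than one. The probability of any such interval is therefore at most $10\delta+o(1)$, uniformly in its position. Hence $\PP(R\in\mathcal A)\le13\delta+o(1)$, and
\[
\inf_{\tilde\zeta}d_{TV}(R,\tilde R)\ge1-14\delta-o(1).
\]
Since $\delta$ was arbitrary, the proof is complete. \qed

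\end{document}
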